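# An Exchange Proof of Lagrangian Duality in Wireless Networks with Continuous Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nonconvex wireless networking problem of Ribeiro and Giannakis is considered, with concave utility, bounded ergodic capacities, and a continuous fading distribution function. It is proved that the dual optimum equals the limit of the primal optimum as the allowed constraint violation tends to zero. The proof reads the multipliers off a quadratic penalty and sums one inequality over a partition of the fading states. It uses neither Lyapunov's convexity theorem nor a separating hyperplane. The duality gap is consequently zero for strictly feasible problems. With a classical closedness lemma, proved in an appendix, the gap is also zero without strict feasibility, provided that the power sets are closed and the capacities and utility are upper semicontinuous. An example shows that some such condition is necessary.**

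***Index Terms*—Duality gap, fading, Lagrangian duality, penalty functions, wireless networking.**

## I. Introduction

Choosing rates, routes, and transmit powers in a wireless network is a nonconvex problem. The main theorem of Ribeiro and Giannakis [1, Theorem 1] asserts that its Lagrange dual nevertheless has the same optimal value when the fading distribution function is continuous. Their separation of network design into layers and fading states rests on this equality. The present paper derives it from the intermediate value theorem and the expansion of a square.

### A. Related Work

Yu and Lui [2] traced zero duality gap in multicarrier systems to a time-sharing property. Luo and Zhang [3] obtained it for a continuum of frequencies from an extension of Lyapunov's convexity theorem [4]. In [1], Lyapunov's theorem supplies a set of fading states on which one power allocation can be replaced by another so that all averages are interpolated exactly. This makes the perturbation function concave, and conjugate duality [5] is then invoked.

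Later treatments [6], [7] assume strict feasibility and combine Lyapunov's theorem with a supporting hyperplane. Kalogerias and Pougkakiotis [8] handle risk constraints through an infinite-dimensional version of Lyapunov's theorem, and show that convexity of the closure of the attainable set suffices under strict feasibility. All of these arguments first convexify the problem and then appeal to convex duality. The proof below takes neither step.

Its ingredients are known. Obtaining multipliers from a quadratic penalty is the device of McShane's proof of the multiplier rule [9]. Changing a policy on a small set is the needle variation of optimal control [10]. The resulting estimate has the form of the one-step inequality of the Frank–Wolfe method [11]. The closest use of such an estimate that we know is by Bonnans *et al.* [12], who bound the relaxation gap of a smooth problem with $N$ agents by $O(1/N)$ through randomization; see also [13], which combines Frank–Wolfe steps with the Shapley–Folkman lemma. The contribution here is to combine these ideas into a direct proof of the duality theorem.

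### B. Organization and Contributions

Section II states the problem and its standing assumptions. Section III states and proves the theorem. All the duality is contained in Lemma 1, which exhibits the multipliers explicitly.

One qualification should be made at the outset. The theorem in [1] is printed with no regularity condition, and in that form it fails for some degenerate networks, as Section IV shows. Concavity of the perturbation function identifies the dual optimum only with a limit of perturbed primal optima. We prove that identity under the standing assumptions and continuous fading alone. It gives a necessary and sufficient condition for zero gap, which we verify in two cases:

- **Strictly feasible problems**, with arbitrary power sets and measurable capacities. This is the setting of [6], [7].
- **Closed problems**, with closed power sets and upper semicontinuous capacities and utility. No strict feasibility is needed.

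Only the second case, which the arguments in [1], [6], [7] do not reach, uses the Appendix.

## II. Problem Formulation

The model is that of [1]. Terminals $T_i$ carry flows $k$ over links $(i,j)$ and tones $f$. The channel gains form a random vector $\boldsymbol h\in\mathbb R^n$. In state $\boldsymbol h$, the vector of transmit powers must lie in a set $\mathcal P(\boldsymbol h)$, which is an arbitrary subset of a fixed bounded box in the nonnegative orthant. A *policy* is a Borel function $\boldsymbol p$ with $\boldsymbol p(\boldsymbol h)\in\mathcal P(\boldsymbol h)$ for all $\boldsymbol h$. The capacity of link $(i,j)$ under powers $\boldsymbol q$, summed over tones, is a nonnegative Borel function $C_{ij}(\boldsymbol h,\boldsymbol q)$.

The vector $\boldsymbol X$ collects the admitted rates $a_i^k$, routing rates $r_{ij}^k$, link capacities $c_{ij}$, and average powers $p_i$. It ranges over a compact box $\mathcal B$. With $U_i^k$ concave and $V_i$ convex, the problem is to maximize

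$$f_0(\boldsymbol X):=\sum_{i,k}U_i^k(a_i^k)-\sum_iV_i(p_i)$$

subject to

$$c_{ij}\le \mathbb E\big[C_{ij}(\boldsymbol h,\boldsymbol p(\boldsymbol h))\big],\qquad p_i\ge\mathbb E\Big[\sum_{j,f}p_{ij}^f(\boldsymbol h)\Big],$$

$$a_i^k\le\sum_j\big(r_{ij}^k-r_{ji}^k\big),\qquad \sum_k r_{ij}^k\le c_{ij}.$$

As usual, flow conservation is not imposed at a flow's own destination.

A *design* is a pair $z=(\boldsymbol X,\boldsymbol p)$ in which $\boldsymbol p$ is a policy, $\boldsymbol X\in\mathcal B$, and $f_0(\boldsymbol X)>-\infty$. The last condition accommodates logarithmic utilities and leaves a convex set of vectors $\boldsymbol X$. The constraints take the form $\mathbf f(z)\ge\mathbf 0$, where

$$\mathbf f(z)=\mathbf A\boldsymbol X+\mathbb E\big[\boldsymbol\phi(\boldsymbol h,\boldsymbol p(\boldsymbol h))\big]. \tag{1}$$

Here $\mathbf A$ is a matrix, and each entry of $\boldsymbol\phi$ is a capacity, the negative of a total power, or zero.

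We assume throughout that a design exists and that the ergodic capacities are bounded over all policies. The latter is also taken for granted in [1], where it is the finiteness of the subgradient bound $G$ of Section VI-A. Hence there are finite constants $M$ and $K$ such that every design satisfies

$$f_0(\boldsymbol X)\le M,\qquad \|\mathbf A\boldsymbol X\|+\mathbb E\|\boldsymbol\phi(\boldsymbol h,\boldsymbol p(\boldsymbol h))\|\le K/2. \tag{2}$$

Norms are Euclidean, $\mathbf 1$ is the all-ones vector, $\mathbb I_E$ is the indicator of $E$, and $[\cdot]^+$ is the componentwise positive part.

### A. Primal and Dual Values

For $\epsilon\ge0$, let

$$\mathsf P(\epsilon):=\sup\{f_0(\boldsymbol X):\mathbf f(z)\ge-\epsilon\mathbf 1\},\qquad \mathsf P:=\mathsf P(0),$$

with $\sup\emptyset=-\infty$. The Lagrangian, dual function, and dual optimum are

$$\mathcal L(z,\boldsymbol\Lambda):=f_0(\boldsymbol X)+\boldsymbol\Lambda^T\mathbf f(z),\qquad g(\boldsymbol\Lambda):=\sup_z\mathcal L(z,\boldsymbol\Lambda),\qquad \mathsf D:=\inf_{\boldsymbol\Lambda\ge\mathbf 0}g(\boldsymbol\Lambda).$$

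The function $\mathsf P(\epsilon)$ is nondecreasing, and $\mathsf P(\epsilon)\le g(\boldsymbol\Lambda)+\epsilon\mathbf 1^T\boldsymbol\Lambda$ for every $\boldsymbol\Lambda\ge\mathbf 0$. This gives weak duality in the form

$$\mathsf P\le\lim_{\epsilon\downarrow0}\mathsf P(\epsilon)\le\mathsf D. \tag{3}$$

## III. Exactness of the Dual Problem

***Theorem 1:*** *Under the assumptions of Section II, if the channel cumulative distribution function (cdf) is continuous, then*

$$\mathsf D=\lim_{\epsilon\downarrow0}\mathsf P(\epsilon). \tag{4}$$

*Thus $\mathsf P=\mathsf D$ if and only if $\mathsf P(\epsilon)$ is right-continuous at $0$. In particular, $\mathsf P=\mathsf D$ in each of the following cases.*

*(a) Some design satisfies all the constraints $\mathbf f(z)\ge\mathbf 0$ strictly.*

*(b) For every $\boldsymbol h$, the set $\mathcal P(\boldsymbol h)$ is closed and each $C_{ij}(\boldsymbol h,\cdot)$ is upper semicontinuous on it; and $f_0$ is upper semicontinuous on $\mathcal B$.*

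With continuous utilities, case (b) covers the capacities $\log(1+\mathrm{SINR})$ with interval or finite power sets. It also covers adaptive modulation when each mode is available at its threshold. Case (a) allows any convention at the thresholds.

Continuity of the cdf enters only through the following observation. The first coordinate $h_1$ takes no value with positive probability, since otherwise the joint cdf would jump. So for any integrable $w(\boldsymbol h)\ge0$, the function $t\mapsto\mathbb E[w\,\mathbb I_{\{h_1\le t\}}]$ is continuous. By the intermediate value theorem, for every $N$ there is a partition of $\mathbb R^n$ into slabs $E_1,\dots,E_N$ with

$$\mathbb E[w\,\mathbb I_{E_\ell}]=\mathbb E[w]/N,\qquad \ell=1,\dots,N. \tag{5}$$

*Proof (of Theorem 1):* Let $\boldsymbol v(z):=[-\mathbf f(z)]^+$ be the vector of constraint violations. For $\rho>0$, define the penalized utility and its supremum,

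$$\Phi(z):=f_0(\boldsymbol X)-\rho\|\boldsymbol v(z)\|^2,\qquad S_\rho:=\sup_z\Phi(z).$$

The supremum is finite by (2). The theorem rests on one inequality.

***Lemma 1:*** *If the channel cdf is continuous, then $\mathsf D\le S_\rho$ for every $\rho>0$.*

We first finish the proof of the theorem using the lemma. Fix $\epsilon>0$. Every design has either $\mathbf f(z)\ge-\epsilon\mathbf 1$ or $\|\boldsymbol v(z)\|>\epsilon$. Hence $S_\rho\le\max\{\mathsf P(\epsilon),\,M-\rho\epsilon^2\}$. Letting $\rho\to\infty$ gives

$$\mathsf D\le\mathsf P(\epsilon)\qquad\text{for every }\epsilon>0. \tag{6}$$

Together with (3), this proves (4).

For case (a), let $z^\circ$ satisfy $\mathbf f(z^\circ)\ge s\mathbf 1$ with $s>0$. Then $g(\boldsymbol\Lambda)\ge f_0(\boldsymbol X^\circ)+s\mathbf 1^T\boldsymbol\Lambda$ for $\boldsymbol\Lambda\ge\mathbf 0$. For $0<\theta<1$, tighten the constraints by replacing $\boldsymbol\phi$ with $\boldsymbol\phi-\theta s\mathbf 1$. The proof of (6) uses only the form (1), concavity of $f_0$, and bounds of the type (2), so it applies to the tightened problem. Relaxing that problem by $\epsilon=\theta s$ returns the original one. Therefore

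$$\mathsf P\ge\inf_{\boldsymbol\Lambda\ge\mathbf 0}\big[g(\boldsymbol\Lambda)-\theta s\mathbf 1^T\boldsymbol\Lambda\big]\ge(1-\theta)\mathsf D+\theta f_0(\boldsymbol X^\circ).$$

Letting $\theta\to0$ gives $\mathsf P\ge\mathsf D$.

Case (b) follows from (6) by passing to a limit of nearly feasible designs. This is done in the Appendix. ∎

It remains to prove the lemma. The idea is that a near-maximizer of $\Phi$ cannot gain much by copying another design on any single slab, and that the first-order gains on the slabs add up to a difference of Lagrangians.

*Proof (of Lemma 1):* Fix an integer $N\ge1$. Choose a design $z=(\boldsymbol X,\boldsymbol p)$ with $\Phi(z)\ge S_\rho-1/N^2$, and set

$$\boldsymbol v:=\boldsymbol v(z),\qquad\boldsymbol\Lambda:=2\rho\,\boldsymbol v\ge\mathbf 0.$$

Since $\boldsymbol v^T\mathbf f(z)=-\|\boldsymbol v\|^2$,

$$\mathcal L(z,\boldsymbol\Lambda)=f_0(\boldsymbol X)-2\rho\|\boldsymbol v\|^2\le S_\rho. \tag{7}$$

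Let $z'=(\boldsymbol X',\boldsymbol p')$ be any design. Put $\boldsymbol\delta(\boldsymbol h):=\boldsymbol\phi(\boldsymbol h,\boldsymbol p'(\boldsymbol h))-\boldsymbol\phi(\boldsymbol h,\boldsymbol p(\boldsymbol h))$, and take slabs as in (5) for $w=\|\boldsymbol\delta\|$. Let $z_\ell$ be the design that replaces $\boldsymbol X$ by $\boldsymbol X+(\boldsymbol X'-\boldsymbol X)/N$, uses $\boldsymbol p'$ on $E_\ell$, and uses $\boldsymbol p$ elsewhere. By (1), the constraints change by

$$\boldsymbol d_\ell:=\mathbf f(z_\ell)-\mathbf f(z)=\tfrac1N\mathbf A(\boldsymbol X'-\boldsymbol X)+\mathbb E[\boldsymbol\delta\,\mathbb I_{E_\ell}].$$

Hence, using (2) and (5),

$$\sum_{\ell=1}^N\boldsymbol d_\ell=\mathbf f(z')-\mathbf f(z),\qquad\|\boldsymbol d_\ell\|\le K/N. \tag{8}$$

Because $-\mathbf f(z_\ell)\le\boldsymbol v-\boldsymbol d_\ell$ componentwise,

$$\rho\|\boldsymbol v(z_\ell)\|^2\le\rho\|\boldsymbol v-\boldsymbol d_\ell\|^2\le\rho\|\boldsymbol v\|^2-\boldsymbol\Lambda^T\boldsymbol d_\ell+\rho K^2/N^2.$$

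The choice of $z$ and the concavity of $f_0$ now give

$$\frac1{N^2}\ge\Phi(z_\ell)-\Phi(z)\ge\frac{f_0(\boldsymbol X')-f_0(\boldsymbol X)}N+\boldsymbol\Lambda^T\boldsymbol d_\ell-\frac{\rho K^2}{N^2}.$$

Sum over $\ell$, and use (8) and then (7):

$$\mathcal L(z',\boldsymbol\Lambda)\le\mathcal L(z,\boldsymbol\Lambda)+\frac{1+\rho K^2}N\le S_\rho+\frac{1+\rho K^2}N.$$

The multiplier $\boldsymbol\Lambda$ does not depend on $z'$. Thus $\mathsf D\le g(\boldsymbol\Lambda)\le S_\rho+(1+\rho K^2)/N$, and letting $N\to\infty$ completes the proof. ∎

*Remark 1:* It is enough that no single fading state has positive probability. In that case, replace $h_1$ in the derivation of (5) by $\tau(\boldsymbol h)$, where $\tau:\mathbb R^n\to\mathbb R$ is a Borel injection, obtained for instance by interleaving digits.

*Remark 2:* In case (a) the dual optimum is attained. Indeed, $g$ is lower semicontinuous as a supremum of affine functions, and it grows at least like $s\mathbf 1^T\boldsymbol\Lambda$. Hence $\mathsf P=g(\boldsymbol\Lambda^*)$ for some $\boldsymbol\Lambda^*\ge\mathbf 0$, which is the starting point of the separation theorems in [1, Section V].

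## IV. A Network with a Positive Gap

Right-continuity of $\mathsf P(\epsilon)$ does not follow from continuous fading. It can fail even when the primal optimum, the dual optimum, and the supremum defining each $g(\boldsymbol\Lambda)$ are all attained. The following example places a standard type of counterexample from convex programming inside the network model.

Terminal $T_1$ sends flow 1 to $T_2$ and flow 2 to $T_3$ on a single tone, with powers $q_1$ and $q_2$. The two links have capacities $q_1$ and $q_2$, and all other links have zero power and capacity. The fading has any continuous cdf. In every state the allowed powers form the set

$$\mathcal P=\{(1,0)\}\cup\Big\{(q_1,q_2):0\le q_1<1,\ 0\le q_2\le1+\sqrt{1-q_1^2}\Big\}.$$

Admitted rates are capped at $1$, and all other upper bounds equal $3$. The only nonzero lower bound is $a_1^1\ge1$. The utility is $f_0=a_1^2$, the admitted rate of flow 2.

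The constraints imply $1\le a_1^1\le\mathbb E[q_1]$ and $a_1^2\le\mathbb E[q_2]$. The first forces $(q_1,q_2)=(1,0)$ almost surely, so $\mathsf P=0$, and this value is attained.

For $0<\epsilon\le1$, the constant policy $(1-\epsilon,1)$ supports both flows at rate $1$ while violating a single capacity constraint by $\epsilon$. So $\mathsf P(\epsilon)=1$, and (3) gives $\mathsf D\ge1$. Since $g(\mathbf 0)=1$, we have $\mathsf D=1$, attained at $\boldsymbol\Lambda=\mathbf 0$.

Finally, the closure of $\mathcal P$ adds only the points $(1,t)$ with $0<t\le1$. A linear function that is maximized over the closure at one of these points is also maximized at $(1,0)$. Every linear function therefore attains its maximum on $\mathcal P$, and each $g(\boldsymbol\Lambda)$ is attained by a constant policy.

## V. Concluding Remarks

Earlier proofs look for one set of fading states that interpolates all capacities and powers at once, which is why they need Lyapunov's theorem. The proof above divides only a single scalar integral into equal parts. The changes $\boldsymbol d_\ell$ on different slabs may point in unrelated directions. It suffices that their sum is correct and that the sum of their squared norms is $O(1/N)$. This yields (4), and with it zero duality gap for strictly feasible networks under continuous fading.

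## Appendix: Passing to the Limit in Closed Problems

Case (b) needs the closedness of a set-valued integral, which is due to Aumann [14]. No novelty is claimed for it, and a proof is included so that the paper is self-contained. Step 1 below is Olech's lemma [15]. Step 2 is the Shapley–Folkman argument, which Tardella [16] used to prove Lyapunov's theorem.

***Lemma 2:*** *Let the cdf of $\boldsymbol h$ be continuous, and let the sets $\mathcal S(\boldsymbol h)\subset\mathbb R^d$ be closed. Let $\mathcal U$ be the set of Borel functions $u$ with $u(\boldsymbol h)\in\mathcal S(\boldsymbol h)$ for all $\boldsymbol h$. If $\mathcal U\ne\emptyset$ and $\beta:=\sup_{u\in\mathcal U}\mathbb E\|u\|<\infty$, then $\{\mathbb E[u]:u\in\mathcal U\}$ is closed.*

*Proof:* Pasting members of $\mathcal U$ along a countable Borel partition gives a member of $\mathcal U$. Choose $u_m\in\mathcal U$ with $\mathbb E\|u_m\|\to\beta$, and let $b:=\sup_m\|u_m\|$. For any $u\in\mathcal U$, pasting and monotone convergence give $\mathbb E\max\{\|u\|,b\}\le\beta\le\mathbb E[b]$. So $b$ is integrable, and $\|u\|\le b$ almost surely.

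For a Borel set $E$, let $R(E)$ be the closure of $\{\mathbb E[u\,\mathbb I_E]:u\in\mathcal U\}$, and let $Q(E)$ be its convex hull. Both sets are compact. By pasting, $Q(E)=\sum_jQ(E_j)$ for every finite Borel partition of $E$.

*Step 1: Every extreme point $y$ of $Q(E)$ equals $\mathbb E[u\,\mathbb I_E]$ for some $u\in\mathcal U$.* Being extreme, $y$ lies in $R(E)$, so $\mathbb E[u_m\mathbb I_E]\to y$ for some sequence $u_m\in\mathcal U$.

Suppose this sequence is not Cauchy in $L^1(E)$. Then there are pairs $m,m'\to\infty$ and sets $B\subset E$ for which $\mathbb E[(u_m-u_{m'})\mathbb I_B]$ stays bounded away from zero: take $B$ to be the set where a suitable coordinate of the difference has a given sign. Along a subsequence, these vectors converge to some $e\ne0$. Exchanging $u_m$ and $u_{m'}$ on $B$ shows that $y\pm e\in R(E)$, which contradicts extremality.

Hence a subsequence converges almost surely on $E$, and its limit lies in the closed set $\mathcal S(\boldsymbol h)$. Let $u$ be this limit on the part of $E$ where it exists, and $u_1$ elsewhere.

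*Step 2: For every $y\in Q(E)$ there are $u\in\mathcal U$ and $F\subset E$ with $\Pr(F)\le\Pr(E)/2$ and $y-\mathbb E[u\,\mathbb I_{E\setminus F}]\in Q(F)$.* Use (5) with $w=\mathbb I_E$ to divide $E$ into $2d$ cells $E_j$ of equal probability. Among the decompositions $y=\sum_jy_j$ with $y_j\in Q(E_j)$, choose one that maximizes $\sum_j\|y_j\|^2$.

Suppose that $d+1$ of the $y_j$ are not extreme, so that $y_j\pm e_j\in Q(E_j)$ with $e_j\ne0$ for these indices. Choose $t_j\in[-1,1]$, not all zero, with $\sum_jt_je_j=0$. One of the two decompositions $y_j\pm t_je_j$ then has a larger sum of squares, a contradiction.

So at most $d$ cells carry a nonextreme $y_j$. Let $F$ be their union, apply Step 1 on the other cells, and paste.

*Step 3: Iteration.* Given $y\in Q(\mathbb R^n)$, repeat Step 2 on the remaining set. This produces $\mathbb R^n=F_0\supset F_1\supset\cdots$ with $\Pr(F_m)\le2^{-m}$. Paste the functions obtained on the sets $F_{m-1}\setminus F_m$, using any member of $\mathcal U$ on the null set $\bigcap_mF_m$. The resulting $u\in\mathcal U$ satisfies

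$$\big\|y-\mathbb E[u\,\mathbb I_{F_m^c}]\big\|\le\mathbb E[b\,\mathbb I_{F_m}]\to0.$$

Thus $y=\mathbb E[u]$. In particular, this holds for every $y\in R(\mathbb R^n)$. ∎

*Proof (of Theorem 1, case (b)):* By (3), we may assume $\mathsf D>-\infty$. By (6), there are designs $z_m=(\boldsymbol X_m,\boldsymbol p_m)$ with $\mathbf f(z_m)\ge-\mathbf 1/m$ and $f_0(\boldsymbol X_m)\ge\mathsf D-1/m$. Pass to a subsequence along which $\boldsymbol X_m$, $\mathbb E[\boldsymbol p_m]$, and all the ergodic capacities converge. The limit $\boldsymbol X\in\mathcal B$ of $\boldsymbol X_m$ satisfies $f_0(\boldsymbol X)\ge\mathsf D$ by upper semicontinuity.

Under the hypotheses of (b), the sets

$$\mathcal S(\boldsymbol h):=\{(\boldsymbol q,\boldsymbol y):\boldsymbol q\in\mathcal P(\boldsymbol h),\ 0\le y_{ij}\le C_{ij}(\boldsymbol h,\boldsymbol q)\text{ for all links}\}$$

are closed. The bound $\beta<\infty$ holds because powers and ergodic capacities are bounded. Apply Lemma 2 to the functions that pair $\boldsymbol p_m(\boldsymbol h)$ with its link capacities. It yields a policy $\boldsymbol p$ with

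$$\mathbb E[\boldsymbol p]=\lim_m\mathbb E[\boldsymbol p_m],\qquad\mathbb E[C_{ij}(\boldsymbol h,\boldsymbol p(\boldsymbol h))]\ge\lim_m\mathbb E[C_{ij}(\boldsymbol h,\boldsymbol p_m(\boldsymbol h))].$$

Therefore $\mathbf f(\boldsymbol X,\boldsymbol p)\ge\lim_m\mathbf f(z_m)\ge\mathbf 0$, and $\mathsf P\ge f_0(\boldsymbol X)\ge\mathsf D$. ∎

## References

[1] A. Ribeiro and G. B. Giannakis, "Separation principles in wireless networking," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4488–4505, 2010.

[2] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1310–1322, 2006.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

[4] A. A. Lyapunov, "Sur les fonctions-vecteurs complètement additives," *Bull. Acad. Sci. URSS Sér. Math.*, vol. 4, pp. 465–478, 1940.

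[5] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[6] K. Rajawat, N. Gatsis, and G. B. Giannakis, "Cross-layer designs in coded wireless fading networks with multicast," arXiv:1003.5239.

[7] A. Ribeiro, "Optimal resource allocation in wireless communication and networking," *EURASIP J. Wireless Commun. Netw.*, vol. 2012, art. 272, 2012.

[8] D. Kalogerias and S. Pougkakiotis, "Strong duality in risk-constrained nonconvex functional programming," arXiv:2206.11948.

[9] E. J. McShane, "The Lagrange multiplier rule," *Amer. Math. Monthly*, vol. 80, pp. 922–925, 1973.

[10] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*. New York: Interscience, 1962.

[11] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, pp. 95–110, 1956.

[12] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366.

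[13] B. Dubois-Taine and A. d'Aspremont, "Frank-Wolfe meets Shapley-Folkman: A systematic approach for solving nonconvex separable problems with linear constraints," arXiv:2406.18282.

[14] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, vol. 12, pp. 1–12, 1965.

[15] C. Olech, "Extremal solutions of a control system," *J. Differential Equations*, vol. 2, pp. 74–101, 1966.

[16] F. Tardella, "A new proof of the Lyapunov convexity theorem," *SIAM J. Control Optim.*, vol. 28, no. 2, pp. 478–481, 1990.
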